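\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb, amsfonts, amsthm, amsmath}
\usepackage{enumerate}
\usepackage[english]{babel}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Pc}{P_{\mathrm{cont}}}
\newcommand{\Pe}{P_{\mathrm{exit}}}
\newcommand{\OU}{\mathcal{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Dimension-free comparison of exit probabilities from convex sets
  for strongly convex gradient systems at equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

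\begin{document}

\maketitle

\begin{abstract}
  A contracting stochastic system stays in a Euclidean ball around its
  rest point at least as well as an Ornstein-Uhlenbeck process with the
  same rate. For other convex sets this comparison can fail completely.
  We show that it holds, up to absolute constants, for \emph{every}
  closed convex set when the drift is minus the gradient of a strongly
  convex potential, the noise is constant and isotropic, and both
  processes are stationary. The set is translated but not enlarged, and
  the constants do not depend on the dimension, the horizon, or any
  upper bound on the Hessian. For the best translate, the containment
  probability is at least the Ornstein-Uhlenbeck one raised to a power
  that is below $1.59$ and tends to $1$ for long horizons. For the
  translate by the mean, the exit probability is at most an absolute
  constant times the Ornstein-Uhlenbeck one. When the potential and the
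  set are symmetric, the mean exit times and the containment
  probabilities at exponential horizons are ordered with no loss. This
  is a dynamical extension of the Gaussian correlation inequality. It
  also applies, without symmetry of the potential, to the distance in
  any norm between two independent stationary trajectories.
\end{abstract}

\section{Introduction}

Let $V:\R^d\to\R$ be a $C^2$ potential with $\nabla^2V\succeq\lambda I$
for some $\lambda>0$, and let $\sigma>0$. We compare the nonlinear
Stochastic Differential Equation (SDE)
\begin{equation}
  \label{eq:X}
  dX_t=-\nabla V(X_t)\,dt+\sigma\,dB_t
\end{equation}
with the Ornstein-Uhlenbeck (OU) process
\begin{equation}
  \label{eq:Y}
  dY_t=-\lambda Y_t\,dt+\sigma\,dB_t .
\end{equation}
Unless stated otherwise, \emph{each process starts from its invariant
law}, which for $X$ is $\mu\propto e^{-2V/\sigma^2}dx$. For a nonempty
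closed set $K$ and a horizon $T>0$, write
\[
\Pc^X(K,T):=\P(X_t\in K\text{ for all }t\leq T),\qquad
\Pe^X(K,T):=1-\Pc^X(K,T),
\]
and similarly for $Y$.

These are the probabilities that matter when a model, or a safety
guarantee, is valid only inside $K$~\cite{kushner,yan}. Pham, Mallein
and Slotine~\cite{pms} proposed to estimate them by comparison with an
OU process, and asked when a stronger pull gives better containment.
They gave a counter-example to the naive statement, and a sufficient
condition for Euclidean balls based on a coupling of the radial parts.
Constraints on a system, however, usually define polytopes, cylinders or
other convex sets, for which there is no radial part to couple.

We prove that one process, namely \eqref{eq:Y}, controls all stationary
systems \eqref{eq:X} in all closed convex sets. Put
\[
\kappa(r):=\min\Big\{\frac{e}{e-1},\ 1+\frac2r\Big\}<1.59 .
\]
For every closed convex $K$ and every $T>0$, Theorem~\ref{thm:best}
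states that
\[
\sup_{c\in\R^d}\Pc^X(c+K,T)\ \geq\ \Pc^Y(K,T)^{\kappa(\lambda T)} .
\]
If $\bar x$ is the mean of $\mu$ and $p=\Pe^Y(K,T)$,
Theorem~\ref{thm:mean} states that
\[
\Pe^X(\bar x+K,T)\ \leq\ \kappa(\lambda T)\,p+Cp^{5/4}
\]
with an absolute constant $C$. Since $X=Y$ is allowed, the latter bound
is optimal over the class \eqref{eq:X} up to an absolute factor, and this
factor tends to $1$ for rare exits and long horizons. When $V$ is even
and $K=-K$, Theorem~\ref{thm:sym} compares the Laplace transforms and
the means of the exit times with constant exactly $1$. Its limit for
short horizons is Royen's Gaussian correlation inequality~\cite{royen}.

The idea is to steer the nonlinear system with the feedback that
conditions the \emph{linear} system to stay in $K$. The cost of this
steering differs from its value in the linear case by the average of a
scalar product between two gradients of convex functions. The product has
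no pointwise sign, but a correlation inequality controls its average.

Section~\ref{sec:context} reviews earlier work and shows that neither the
gradient structure nor stationarity can simply be dropped.
Section~\ref{sec:main} proves the three comparison theorems.
Section~\ref{sec:contraction} treats pairs of trajectories and a class of
non-gradient systems. Section~\ref{sec:conclusion} lists what remains
open.

\section{Theoretical and practical contexts}
\label{sec:context}

\subsection{Euclidean balls vs convex sets}

Radial comparison of diffusions goes back at least to Ikeda and
Watanabe~\cite{iw}. In~\cite{pms} it is applied to the Euclidean distance
between trajectories of a contracting system. More recently, Liu,
Jafarpour and Chen~\cite{ljc} obtained explicit Euclidean tubes around
the noise-free trajectory by a martingale method, and \cite{lmyc}
extends this to time-varying contraction conditions. These results allow
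non-gradient drifts and deterministic initial states.

To apply them to a general set, one inscribes a ball or an ellipsoid in
it, which is costly in high dimension. For example, take $\lambda=1$,
$\sigma=\sqrt2$ and $T=1$. The OU process stays in the cube $[-R,R]^d$
with probability $0.99$ for $R$ of order $\sqrt{\log d}$, whereas the
inscribed ball requires $R$ of order $\sqrt d$. Even enlarging $K$ by a
constant factor can change a small exit probability by many orders of
magnitude. We therefore keep the shape and size of $K$ fixed.

It is also useful not to assume that $V$ is even. For a particle in an
optical trap moving at constant velocity~\cite{yan}, passing to the frame
of the trap adds a linear term to the potential. This preserves strong
convexity but, for a nonlinear trap, generally destroys symmetry.

\subsection{Fixed-time comparisons vs containment}

At a single time, much is known. Harg\'e~\cite{harge} showed that $\mu$,
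once centered, is dominated in the convex order by the law of $Y_0$. If
$V$ is even and $K$ is convex and symmetric, then
\begin{equation}
  \label{eq:gci}
  \P(X_0\in K)\geq\P(Y_0\in K).
\end{equation}
This is a form of the Gaussian correlation inequality, proved by
Pitt~\cite{pitt} for $d=2$ and by Royen~\cite{royen} in general.
Milman~\cite{milman} gave another proof, Nakamura and Tsuji~\cite{nt}
replaced symmetry by a centering condition, and Courtade~\cite{courtade}
obtained entropic and transport versions. For \eqref{eq:X} out of
equilibrium, Oberman~\cite{oberman} bounds the probability of being in an
unsafe set at a given time.

Inequality \eqref{eq:gci} cannot be applied directly to trajectories,
because the density of the law of $X$ with respect to that of $Y$ is in
general not log-concave on path space. Moreover, diffusion semigroups
with nonlinear drift do not in general preserve
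log-concavity~\cite{kolesnikov}. We know of no earlier dimension-free
comparison of the exit probabilities of \eqref{eq:X} and \eqref{eq:Y}
from general convex sets without enlargement.

\subsection{Contraction alone does not give containment in convex sets}
\label{sec:counter}

Take $\lambda=1$, $\sigma=\sqrt2$, $\theta=d^{-1/2}(1,\dots,1)$, and the
slab $K=\{|\theta\cdot x|\leq R\}$. For fixed $T$, the probability
$\Pe^Y(K,T)$ does not depend on $d$, and it is as small as we wish for
$R$ large. In each example below, whatever $R$ is, the probability of
staying in any translate of $K$ can be made arbitrarily small.

\emph{A stationary system that is not a gradient.} Let $d=2k$, and let
$J$ generate rotations of the $k$ coordinate planes with rationally
independent frequencies. The process $X_t=e^{\beta tJ}Y_t$ is a
stationary solution of
\[
dX_t=(-X_t+\beta JX_t)\,dt+\sqrt2\,dB'_t ,
\]
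whose drift is contracting with rate $1$. For each $s\geq0$,
$X_{s/\beta}\to e^{sJ}Y_0$ as $\beta\to\infty$. By Kronecker's theorem,
for either sign,
\[
\sup_{s\geq0}\ \pm\,\theta\cdot e^{sJ}Y_0
=k^{-1/2}\sum_{j=1}^k\|Y_0^{(j)}\| ,
\]
where the $Y_0^{(j)}$ are the planar components of $Y_0$. The right side
tends to infinity in probability with $k$. Taking $k$ and then $\beta$
large, the oscillation of $\theta\cdot X_t$ on $[0,T]$ exceeds $2R$ with
probability close to $1$.

\emph{A gradient system that is not stationary.} Let
$V(x)=\sum_iv(x_i)$, where $v''\geq1$, $v'(0)=0$, and the law
proportional to $e^{-v}$ has nonzero mean. Start at the rest point
$X_0=0$, and fix $T$ so large that the common mean $a$ of the coordinates
of $X_T$ is nonzero. Then $\theta\cdot(X_T-X_0)$ has mean $a\sqrt d$ and
a variance independent of $d$. Its absolute value exceeds $2R$ with
probability tending to $1$ as $d\to\infty$.

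\section{Comparison Theorems for convex sets}
\label{sec:main}

In all proofs we replace $X_t$ by
$\sqrt{2\lambda}\,\sigma^{-1}X_{t/\lambda}$, and likewise for $Y$, so that
$\lambda=1$ and $\sigma=\sqrt2$. Then $Y_0$ has the standard Gaussian law
$\gamma$, and
\[
\mu\propto e^{-W}\gamma,\qquad W(x):=V(x)-\tfrac12\|x\|^2\ \text{ convex}.
\]
We write $\nu(h)$ for $\int h\,d\nu$. The generator and semigroup of $Y$
are
\[
L=\Delta-x\cdot\nabla,\qquad
\OU_rh(x)=\int h\big(e^{-r}x+\sqrt{1-e^{-2r}}\,y\big)\,d\gamma(y).
\]
Besides the Girsanov and Feynman-Kac formulas, we use three classical
results.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem}~\cite{prekopa}: marginals of log-concave
  functions are log-concave.
\item \emph{The logarithmic Sobolev inequality}~\cite[Section~5.7]{bgl}:
  if $\mu(h^2)=1$, then $\mu(h^2\log h^2)\leq2\mu(\|\nabla h\|^2)$. This
  includes the case $\mu=\gamma$.
\item \emph{Caffarelli's theorem}~\cite{caffarelli}: $\mu$ is the image
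  of $\gamma$ under a $1$-Lipschitz map.
\end{itemize}

\subsection{Comparison Theorem for the best translate}

\begin{theorem}[Comparison Theorem for the best translate]
  \label{thm:best}
  Let $V\in C^2(\R^d)$ satisfy $\nabla^2V\succeq\lambda I$ with
  $\lambda>0$, and let $X,Y$ be the stationary solutions of \eqref{eq:X}
  and \eqref{eq:Y}. For every nonempty closed convex $K\subset\R^d$ and
  every $T>0$,
  \[
  \sup_{c\in\R^d}\Pc^X(c+K,T)\geq\Pc^Y(K,T)^{\kappa(\lambda T)} .
  \]
  If $K$ is bounded, there is a $c$ for which $\Pc^X(c+K,T)$ itself
  satisfies this bound.
\end{theorem}

Heuristically, conditioning $Y$ to stay in $K$ adds a force $-\nabla F$
with $F$ convex, and the nonlinearity adds the force $-\nabla W$. At a
given point the two forces may oppose each other. The first lemma says
that their fluctuations are aligned on average. The translation will be
used to cancel the mean of $\nabla F$.

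For even functions, this lemma is the differential form of Royen's
monotonicity theorem (see \cite{royen} and
\cite[Section~3.3]{milman}). We include a direct proof. It uses the
classical device of rotating two independent copies by $\pi/4$, which
also underlies \cite{milman,nt}.

\begin{lemma}
  \label{lem:cov}
  Let $F,W$ be convex $C^2$ functions with bounded Lipschitz Hessians,
  and let $\pi$ be the probability measure proportional to
  $e^{-F-W}\gamma$. Then
  \[
  \Gamma(F,W):=\pi(\nabla F\cdot\nabla W)
  -\pi(\nabla F)\cdot\pi(\nabla W)\geq0 .
  \]
\end{lemma}

\begin{proof}
  Fix a bound $H$ on the two Hessians. Let $\mathcal C_\delta$ be the
  class of convex functions whose Hessian is bounded by $H$ and is
  $\delta$-Lipschitz. Let $\eta(\delta)$ be the infimum of $\Gamma$ over
  pairs of \emph{even} functions in $\mathcal C_\delta$.

  For $F\in\mathcal C_\delta$ and $z\in\R^d$, put
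  \[
  F_z(y):=F\Big(\frac{z+y}{\sqrt2}\Big)+F\Big(\frac{z-y}{\sqrt2}\Big).
  \]
  This function is even. Its Hessian is the average of the Hessians of
  $F$ at the two points, so $F_z\in\mathcal C_{\delta/\sqrt2}$.

  Let $F,W\in\mathcal C_\delta$. Take independent $x,x'$ with law $\pi$,
  and set $y=(x-x')/\sqrt2$ and $z=(x+x')/\sqrt2$. Given $z$, the law of
  $y$ is proportional to $e^{-F_z-W_z}\gamma$, and
  $\nabla F_z(y)=(\nabla F(x)-\nabla F(x'))/\sqrt2$ has mean zero. Hence
  \[
  \Gamma(F,W)=\E\big[\nabla F_z(y)\cdot\nabla W_z(y)\big]
  =\E\,\Gamma(F_z,W_z)\geq\eta(\delta/\sqrt2).
  \]
  In particular $\eta(\delta)\geq\eta(\delta/\sqrt2)$. By iteration, it
  suffices to prove that $\liminf_{\delta\to0}\eta(\delta)\geq0$.

  Take even $F_k,W_k\in\mathcal C_{\delta_k}$ with $\delta_k\to0$,
  normalized to vanish at $0$. They are nonnegative, and their gradients
  are bounded by $H\|x\|$. Along a subsequence their Hessians at $0$
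  converge to matrices $A_1,A_2\succeq0$. The functions then converge
  pointwise, with their gradients, to $\frac12x\cdot A_1x$ and
  $\frac12x\cdot A_2x$. By dominated convergence,
  \[
  \Gamma(F_k,W_k)\to\tr\big[A_1(N+A_2)^{-1}A_2\big],\qquad N:=I+A_1 .
  \]
  The matrix under the trace equals
  \[
  (I-N^{-1})\,\big(N-N(N+A_2)^{-1}N\big).
  \]
  Both factors are symmetric positive semidefinite, so the trace is
  nonnegative.
\end{proof}

Call $f:\R^d\to(0,1]$ \emph{admissible} if it is smooth and log-concave,
and $|\partial^\alpha f|\leq C_\alpha f$ for every multi-index $\alpha$.
Then $F=-\log f$ is nonnegative and convex, and its derivatives of every
positive order are bounded. Admissibility is preserved by products, by
translations and, by Pr\'ekopa's theorem, by $\OU_r$.

Let $\mu_c$ be the law of $X_0-c$. For admissible $f$, let
$\pi=f\mu_c/\mu_c(f)$ and define
\begin{gather*}
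  n(f,c):=-\log\mu_c(f),\qquad b(f,c):=\pi(\nabla F),\qquad
  m(f,c):=\int x\,d\pi(x),\\
  \rho(f,c):=\|b(f,c)\|^2+b(f,c)\cdot m(f,c).
\end{gather*}
We omit $c$ when it is $0$. Differentiating under the integral gives
$\nabla_cn=-b$, so that
\begin{equation}
  \label{eq:critical}
  \nabla_cn(f,c)=0\quad\Longrightarrow\quad\rho(f,c)=0 .
\end{equation}
The process $X-c$ solves \eqref{eq:X} with potential $V(\cdot+c)$. It is
therefore enough to prove Lemmas~\ref{lem:gen} and~\ref{lem:key} below for
$c=0$.

\begin{lemma}
  \label{lem:gen}
  For every admissible $f$ and every $c$, one has
  $\mu_c(Lf)\leq\rho(f,c)\,\mu_c(f)$.
\end{lemma}

\begin{proof}
  Suppose first that $W$ has a bounded Lipschitz Hessian. Integration by
  parts gives
  \[
  \mu(Lf)=\mu(\nabla W\cdot\nabla f)=-\mu(f)\,\pi(\nabla W\cdot\nabla F),
  \qquad \pi(\nabla W)=-b-m .
  \]
  The claim follows from Lemma~\ref{lem:cov}.

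  In general, replace $W$ by its Moreau envelope
  $\inf_y\{W(y)+\|x-y\|^2/(2\epsilon)\}$, convolved with a smooth
  probability density supported in the ball of radius $\epsilon\leq1$.
  These approximations are convex and have bounded Lipschitz Hessians.
  They have a common affine minorant and converge to $W$ pointwise as
  $\epsilon\to0$. The inequality involves only integrals against $\mu$ of
  fixed functions of at most linear growth, so it passes to the limit.
\end{proof}

To avoid boundary regularity, we replace the constraint by a killing
rate. A \emph{penalty} is a smooth convex function $q\geq0$ whose
derivatives of every positive order are bounded. Every nonempty closed
convex $K$ is the zero set of a penalty. Indeed, write $K$ as a countable
intersection of half-spaces $\{\theta_i\cdot x\leq a_i\}$ with
$\|\theta_i\|=1$, and take $q=\sum_i2^{-i}\chi(\theta_i\cdot x-a_i)$,
where $\chi$ is a penalty on $\R$ with zero set $(-\infty,0]$. Define
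\begin{align*}
  Z_X(T,c)&:=\E e^{-\int_0^Tq(X_t-c)\,dt}, & \ell_X&:=-\log Z_X,\\
  Z_Y(T)&:=\E e^{-\int_0^Tq(Y_t)\,dt}, & \ell_Y&:=-\log Z_Y .
\end{align*}
If $q$ is replaced by $kq$ and $k\to\infty$, continuity of the paths gives
\begin{equation}
  \label{eq:limit}
  Z_X(T,c)\downarrow\Pc^X(c+K,T),\qquad Z_Y(T)\downarrow\Pc^Y(K,T).
\end{equation}

For a penalty $q$, let
\[
u_t(x):=\E\Big[e^{-\int_0^tq(Y_s)\,ds}\,\Big|\,Y_0=x\Big],\qquad
f_s:=u_{s/2}^2 .
\]
Given $Y_0=x$, one has $Y_s=e^{-s}x+Y^0_s$ for a Gaussian process $Y^0$
that does not depend on $x$. Differentiating under the expectation gives
$|\partial^\alpha u_t|\leq C_\alpha u_t$, uniformly in $t$. Pr\'ekopa's
theorem, applied to Riemann sums as in~\cite{bl}, shows that $u_t$ is
log-concave. Thus $u_t$ and $f_s$ are admissible. By the Feynman-Kac
formula and the self-adjointness of $-L+q$ in $L^2(\gamma)$,
\begin{equation}
  \label{eq:fk}
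  \partial_tu_t=Lu_t-qu_t,\qquad \gamma(f_s)=\gamma(u_s)=Z_Y(s).
\end{equation}

The next lemma expresses the familiar fact that exit times from
equilibrium are close to exponential; compare~\cite{ab}.

\begin{lemma}
  \label{lem:spec}
  Let $\Lambda$ be the lowest eigenvalue of $-L+q$ in $L^2(\gamma)$. Then
  $\Lambda T\leq\ell_Y(T)\leq\Lambda(T+2)$ for all $T>0$.
\end{lemma}

\begin{proof}
  The operator has compact resolvent, since $-L$ does and $q\geq0$. Let
  $\phi\geq0$ be a ground state with $\gamma(\phi^2)=1$. The spectral
  theorem gives
  $\gamma(\phi)^2e^{-\Lambda T}\leq Z_Y(T)\leq e^{-\Lambda T}$. By
  Jensen's inequality for the measure $\phi^2\gamma$ and the logarithmic
  Sobolev inequality,
  \[
  2\log\gamma(\phi)\geq-\gamma(\phi^2\log\phi^2)
  \geq-2\gamma(\|\nabla\phi\|^2)\geq-2\Lambda .\qedhere
  \]
\end{proof}

We now bound the nonlinear quantity $\ell_X$ using only the functions
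$f_s$, which come from the linear system.

\begin{lemma}
  \label{lem:key}
  Write $n_s=n(f_s,c)$ and $\rho_s=\rho(f_s,c)$. For all $s,T>0$ and all
  $c$,
  \begin{align}
    \ell_X(T,c)&\leq n_s+T\big(\partial_sn_s+\tfrac12\rho_s\big),
    \label{eq:A}\\
    \ell_X(T,c)&\leq(T+2)\big(\partial_sn_s+\tfrac12\rho_s\big).
    \label{eq:B}
  \end{align}
\end{lemma}

\begin{proof}
  Fix $s$, and write $u=u_{s/2}$, $f_s=e^{-F}$, $\pi=f_s\mu/\mu(f_s)$ and
  \[
  \mathcal R:=\pi\big(\tfrac14\|\nabla F\|^2+q\big)
  =\frac{\mu(\|\nabla u\|^2+qu^2)}{\mu(u^2)} .
  \]
  Let $\tilde X$ be the stationary solution of
  $d\tilde X_t=-\nabla(V+F)(\tilde X_t)\,dt+\sqrt2\,dB_t$. Its law at each
  time is $\pi$. Since $\nabla F$ is bounded, Girsanov's theorem applies.
  The relative entropy of the law of $\tilde X$ with respect to that of
  $X$, on $[0,T]$, is
  \begin{equation}
    \label{eq:girsanov}
    \KL(\pi\,|\,\mu)+\tfrac T4\,\pi(\|\nabla F\|^2).
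  \end{equation}
  For probability measures $\nu,\tilde\nu$ and $G\geq0$, Jensen's
  inequality gives
  $-\log\nu(e^{-G})\leq\tilde\nu(G)+\KL(\tilde\nu\,|\,\nu)$. Applying this
  to the two path laws and to the integral of $q$ along the path, we get
  \[
  \ell_X(T,0)\leq\KL(\pi\,|\,\mu)+T\mathcal R .
  \]
  On the one hand, $\KL(\pi\,|\,\mu)=n_s-\pi(F)\leq n_s$. On the other
  hand, the logarithmic Sobolev inequality gives
  $\KL(\pi\,|\,\mu)\leq2\mathcal R$.

  It remains to bound $\mathcal R$. By \eqref{eq:fk},
  $\partial_sf_s=uLu-qu^2$, so
  \[
  \|\nabla u\|^2+qu^2=\tfrac12Lf_s-\partial_sf_s .
  \]
  All terms grow at most linearly in $x$, uniformly in $s$. Integrating
  against $\mu$ and using Lemma~\ref{lem:gen}, we obtain
  $\mathcal R\leq\frac12\rho_s+\partial_sn_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
  Suppose first that $K$ is compact, and let $q$ be a penalty with zero
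  set $K$. By convexity, $q$ tends to infinity at infinity. Hence, by
  dominated convergence, $f_s$ for $s>0$ and $Z_X(T,\cdot)$ tend to $0$ at
  infinity.

  \emph{Step 1: a static bound.} We show that, for $s>0$,
  \begin{equation}
    \label{eq:static}
    \inf_cn(f_s,c)\leq\ell_Y(s).
  \end{equation}
  This is a non-symmetric correlation inequality of the kind proved
  in~\cite{nt}. To derive it from Lemma~\ref{lem:gen}, put
  $\Psi(r,c)=\mu_c(\OU_rf_s)$ and fix $\epsilon,r_0>0$. The function $\Psi$
  is positive and tends to $0$ as $\|c\|\to\infty$, uniformly in
  $r\leq r_0$. Thus $e^{-\epsilon r}\Psi$ attains its maximum on
  $[0,r_0]\times\R^d$.

  At a maximum point with $r>0$, we would have $\nabla_c\Psi=0$ and
  $\partial_r\Psi\geq\epsilon\Psi>0$. But \eqref{eq:critical} and
  Lemma~\ref{lem:gen} then give $\partial_r\Psi=\mu_c(L\OU_rf_s)\leq0$.
  The maximum is therefore attained at $r=0$, and
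  $\sup_c\mu_c(f_s)\geq e^{-\epsilon r_0}\mu(\OU_{r_0}f_s)$. Let
  $\epsilon\to0$ and then $r_0\to\infty$. The right side tends to
  $\gamma(f_s)=Z_Y(s)$, which proves \eqref{eq:static}.

  \emph{Step 2: a maximum principle in $(s,c)$.} Put
  $\ell^*=\inf_c\ell_X(T,c)$. We claim that
  \begin{equation}
    \label{eq:soft}
    \ell^*\leq\kappa(T)\,\ell_Y(T).
  \end{equation}
  We may assume $\ell^*>0$. Fix $0<\ell<\ell^*$, and let $g$ be either of
  the functions
  \[
  g_1(s)=\ell\,(1-e^{-s/T}),\qquad g_2(s)=\frac{\ell s}{T+2}.
  \]
  Suppose that $n(f_s,c)-g(s)$ has a negative infimum $-\delta$ on
  $[0,S]\times\R^d$ for some $S$. Since $n\geq0$ and $g(0)=0$, values
  below $-\delta/2$ occur only for $s\geq s_0$, with some $s_0>0$. For
  such $s$, $n(f_s,c)\geq n(f_{s_0},c)$, which tends to infinity with
  $\|c\|$. The infimum is thus attained at a point with $s>0$, where
  \[
  n_s<g(s),\qquad\partial_sn_s\leq g'(s),\qquad\rho_s=0 ,
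  \]
  the last equality by \eqref{eq:critical}. If $g=g_1$, then \eqref{eq:A}
  gives $\ell^*\leq g_1+Tg_1'=\ell$. If $g=g_2$, then \eqref{eq:B} gives
  $\ell^*\leq(T+2)g_2'=\ell$. Both are contradictions, so
  $n(f_s,c)\geq g(s)$ for all $s$ and $c$.

  Combining this with \eqref{eq:static} and letting $\ell\to\ell^*$, we
  obtain, for all $s>0$,
  \begin{equation}
    \label{eq:two}
    \ell^*(1-e^{-s/T})\leq\ell_Y(s),\qquad
    \frac{\ell^*s}{T+2}\leq\ell_Y(s).
  \end{equation}
  The first inequality, at $s=T$, gives
  $\ell^*\leq\frac e{e-1}\ell_Y(T)$. The second, with $s\to\infty$ and
  Lemma~\ref{lem:spec}, gives
  $\ell^*\leq(T+2)\Lambda\leq(1+2/T)\ell_Y(T)$. This proves
  \eqref{eq:soft}.

  \emph{Step 3: removal of the penalty.} Let
  $a=\Pc^Y(K,T)^{\kappa(T)}$, which we may assume positive. For the penalty
  $kq$, consider the set $\{c:Z_X(T,c)\geq a\}$. The function
  $Z_X(T,\cdot)$ is continuous and vanishes at infinity, so this set is
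  compact, and it is nonempty by \eqref{eq:soft}. These sets decrease
  with $k$, so they have a common point $c$. By \eqref{eq:limit},
  $\Pc^X(c+K,T)\geq a$.

  For unbounded $K$, apply the result to $K\cap\{\|x\|\leq R\}$ and let
  $R\to\infty$.
\end{proof}

\begin{remark}
  A well-chosen translation plays a similar role in Lieb's bound for the
  first eigenvalue of an intersection of two domains~\cite{lieb}. There
  the translation is found by averaging with respect to Lebesgue measure.
\end{remark}

\subsection{Comparison Theorem at the mean}

In applications the position of the safe set is often prescribed. Every
convex set can be written as $\bar x+K$, so the next result covers this
case.

\begin{theorem}[Comparison Theorem at the mean]
  \label{thm:mean}
  There is an absolute constant $C$ with the following property. Under the
  assumptions of Theorem~\ref{thm:best}, let $\bar x=\E X_0$ and
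  $p=\Pe^Y(K,T)$. Then
  \[
  \Pe^X(\bar x+K,T)\leq\kappa(\lambda T)\,p+Cp^{5/4}\leq(C+2)\,p .
  \]
\end{theorem}

We translate so that $\bar x=0$ and work with $c=0$. The term $\rho$ no
longer vanishes, but it is of higher order when exits are rare. Below, $C$
denotes absolute constants that may change from line to line.

We first recall a known martingale argument; see Hajek~\cite{hajek} and
Eldan and Lehec~\cite{el}.

\begin{lemma}
  \label{lem:mid}
  If $\mu$ is centered, it is the law of $(G_++G_-)/2$ for two possibly
  dependent vectors $G_\pm$ with law $\gamma$. In particular,
  $\mu(1-f)\leq2\gamma(1-f)$ for every admissible $f$.
\end{lemma}

\begin{proof}
  Let $\Phi$ be a $1$-Lipschitz map sending $\gamma$ to $\mu$. It\^o's
  formula for the martingale $\E[\Phi(B_1)\,|\,B_t]$ gives
  $\Phi(B_1)=\int_0^1\Sigma_t\,dB_t$. Here $\Sigma_t$ is the Jacobian of
  a Gaussian average of $\Phi$, so its operator norm is at most $1$. For
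  an independent Brownian motion $B'$, L\'evy's characterization shows
  that both vectors
  \[
  G_\pm=\Phi(B_1)\pm\int_0^1(I-\Sigma_t\Sigma_t^\top)^{1/2}\,dB'_t
  \]
  have law $\gamma$. By log-concavity,
  $f(\Phi(B_1))\geq\min\{f(G_+),f(G_-)\}$. Hence
  $1-f(\Phi(B_1))\leq(1-f(G_+))+(1-f(G_-))$, and we take expectations.
\end{proof}

\begin{lemma}
  \label{lem:err}
  There is an absolute $\epsilon_0>0$ such that, if $\mu$ is centered, $f$
  is admissible and $\gamma(1-f)\leq\epsilon\leq\epsilon_0$, then
  \[
  \rho(f)\leq C\epsilon^{7/4},\qquad
  n(f)\leq-\log\gamma(f)+C\epsilon^{7/4}.
  \]
\end{lemma}

\begin{proof}
  For $\|a\|\leq1$, H\"older's inequality with exponents $8/7$ and $8$
  gives
  \[
  \gamma\big(1-f(\cdot+a)\big)
  =\gamma\big((1-f)\,e^{a\cdot x-\|a\|^2/2}\big)\leq e^{7/2}\epsilon^{7/8}.
  \]
  Put $\delta=2e^{7/2}\epsilon^{7/8}$, and choose $\epsilon_0$ so that
  $\delta\leq1/2$. Let $h_r=\OU_rf$. We have
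  $h_r(\cdot+e^ra)=\OU_r[f(\cdot+a)]$, and $\OU_r$ preserves integrals
  against $\gamma$. Lemma~\ref{lem:mid} therefore yields
  \[
  \mu\big(h_r(\cdot+z)\big)\geq1-\delta\qquad\text{for }\|z\|\leq e^r .
  \]
  The function $z\mapsto-\log\mu(h_r(\cdot+z))$ is convex by Pr\'ekopa's
  theorem, and takes values in $[0,2\delta]$ on this ball. Its gradient at
  $0$ is $b(h_r)$. Hence $\|b(h_r)\|\leq2\delta e^{-r}$.

  Next, let $\theta$ be a unit vector. Since $\mu$ is centered,
  \[
  \mu(h_r)\,|\theta\cdot m(h_r)|=\big|\mu\big((1-h_r)\,\theta\cdot x\big)\big|
  \leq(2\epsilon)^{7/8}\,\mu\big((\theta\cdot x)^8\big)^{1/8}.
  \]
  By Lemma~\ref{lem:mid} and convexity, the eighth moment is at most the
  Gaussian one. As $\mu(h_r)\geq1/2$, we get
  $\|m(h_r)\|\leq C\epsilon^{7/8}$, and therefore
  \[
  \rho(h_r)\leq Ce^{-r}\epsilon^{7/4}.
  \]
  At $r=0$ this is the first claim. By Lemma~\ref{lem:gen},
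  $\frac d{dr}\log\mu(h_r)\leq\rho(h_r)$. Integrating over
  $r\in[0,\infty)$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
  By increasing $C$, we may assume that $p$ is below any fixed absolute
  constant. Let $q$ be any penalty with zero set $K$, and put
  $\ell=\ell_Y(T)$. Then $\ell\leq-\log(1-p)\leq p+p^2$. We may assume
  $\ell>0$, since otherwise $K=\R^d$. We shall prove
  \begin{equation}
    \label{eq:meansoft}
    \ell_X(T,0)\leq\kappa(T)\,\ell+C\ell^{5/4}.
  \end{equation}
  Since $1-Z_X\leq\ell_X$, the theorem then follows from \eqref{eq:limit}.

  \emph{Short horizons.} Let $T\leq2(e-1)$, so that $\kappa(T)=e/(e-1)$.
  For $s\leq T$ we have $\gamma(1-f_s)=1-Z_Y(s)\leq\ell$. By
  Lemma~\ref{lem:err} and \eqref{eq:A},
  \[
  \ell_X(T,0)-C\ell^{7/4}\leq Te^{-s/T}\,\partial_s\big(e^{s/T}n_s\big).
  \]
  Multiply by $e^{s/T}/T$ and integrate over $[0,T]$. Since $n_0=0$,
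  \[
  (e-1)\big(\ell_X(T,0)-C\ell^{7/4}\big)\leq e\,n_T
  \leq e\,(\ell+C\ell^{7/4}),
  \]
  where the last step is Lemma~\ref{lem:err} again. This gives
  \eqref{eq:meansoft}.

  \emph{Long horizons.} Let $T>2(e-1)$, so that $\kappa(T)=1+2/T$. By
  Lemma~\ref{lem:spec}, $0<\Lambda\leq\ell/T\leq\ell$. Put
  $S=\Lambda^{-1/4}\geq1$. For $s\leq S$,
  \[
  \gamma(1-f_s)\leq\ell_Y(S)\leq\Lambda(S+2)\leq3\Lambda^{3/4},
  \]
  so Lemma~\ref{lem:err} applies with $\epsilon=3\Lambda^{3/4}$. Averaging
  \eqref{eq:B} over $s\in[0,S]$ gives
  \[
  \frac{\ell_X(T,0)}{T+2}\leq\frac{n_S}S+C\Lambda^{21/16}
  \leq\frac{\Lambda(S+2)}S+C\Lambda^{21/16}
  \leq\Lambda\,(1+C\Lambda^{1/4}).
  \]
  Since $(T+2)\Lambda\leq\kappa(T)\ell$ and $\Lambda\leq\ell$, this proves
  \eqref{eq:meansoft}.
\end{proof}

\begin{remark}
  The remainder in Theorem~\ref{thm:mean} cannot be removed, and the
  translation in Theorem~\ref{thm:best} cannot always be the mean. Take
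  $d=1$, $V(x)=Nx^2/2$ with $N\geq\lambda$, and $K=[\delta,\infty)$. For
  small $\delta,T>0$, the probability $p$ is close to $1/2$, while
  $\Pe^X(K,T)\to1$ as $N\to\infty$.
\end{remark}

\begin{remark}
  A deterministic initial state $x_0$ can be handled after a delay $t_0$.
  In normalized units, the reverse Poincar\'e
  inequality~\cite[Theorem~4.7.2]{bgl} implies that, for $0\leq h\leq1$,
  the function $x\mapsto\E[h(X_{t_0})\,|\,X_0=x]$ is Lipschitz with
  constant $\frac12(e^{2t_0}-1)^{-1/2}$. By the Markov property, the exit
  probability during $[t_0,t_0+T]$ differs from its stationary value by
  at most
  \[
  \frac{\|x_0-\bar x\|+\sqrt d}{2\sqrt{e^{2t_0}-1}} .
  \]
\end{remark}

\subsection{Comparison Theorem under a symmetry assumption}

Under symmetry, no translation is needed and some comparisons become
exact. The main case below is $d_2=0$, where $V$ is even and $K=-K$. The
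additional variables will be used in Section~\ref{sec:contraction}.

\begin{theorem}[Dynamical Gaussian correlation inequality]
  \label{thm:sym}
  In addition to the assumptions of Theorem~\ref{thm:best}, suppose that,
  in orthonormal coordinates $x=(y,z)\in\R^{d_1}\times\R^{d_2}$,
  \[
  V(-y,z)=V(y,z),\qquad K=K_0\times\R^{d_2},\qquad K_0=-K_0 .
  \]
  Let $\tau^X=\inf\{t\geq0:X_t\notin K\}$, and define $\tau^Y$ similarly.
  \begin{enumerate}[(i)]
  \item For every $\alpha>0$,
    \[
    \int_0^\infty e^{-\alpha T}\Pc^X(K,T)\,dT\geq
    \int_0^\infty e^{-\alpha T}\Pc^Y(K,T)\,dT .
    \]
    Consequently, $\E\tau^X\geq\E\tau^Y$.
  \item For every $T>0$, $\Pe^X(K,T)\leq1.3\,\Pe^Y(K,T)$.
  \item For every $T>0$,
    $\Pc^X(K,T)\geq\Pc^Y(K,T)^{\kappa(\lambda T)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Choose a penalty with zero set $K$ that is an even function of $y$
  alone. By \eqref{eq:limit}, it suffices to prove the three inequalities
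  with $Z_X(T,0)$ and $Z_Y(T)$ in place of the containment probabilities.
  The statement about means then follows by letting $\alpha\to0$.

  If an admissible $f$ is an even function of $y$ alone, then $b(f)=0$ by
  symmetry. The same is true of $\OU_rf$. By Lemma~\ref{lem:gen},
  $\mu(\OU_rf)$ is nonincreasing in $r$, and
  \begin{equation}
    \label{eq:even}
    \mu(Lf)\leq0,\qquad\mu(f)\geq\gamma(f).
  \end{equation}
  This applies to $u_t$ and to every product $u_tu_{t'}$.

  \textbf{(i)} Let $v=\int_0^\infty e^{-\alpha t}u_t\,dt$. This function
  is bounded, with bounded derivatives, and \eqref{eq:fk} gives
  $(\alpha+q-L)v=1$. Therefore
  \[
  \|\nabla v\|^2+(\alpha+q)v^2=v+\tfrac12L(v^2).
  \]
  The function $v^2$ is a positive mixture of the products $u_tu_{t'}$. By
  linearity, \eqref{eq:even} gives $\mu(L(v^2))\leq0$, and likewise
  $\mu(v)\geq\gamma(v)$.

  Let $\mathcal H$ be the self-adjoint operator in $L^2(\mu)$ with
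  quadratic form $\mu(\|\nabla h\|^2+qh^2)$. The Feynman-Kac formula reads
  $Z_X(T,0)=\langle1,e^{-T\mathcal H}1\rangle_\mu$. Using $v$ as a test
  function in the variational formula for the resolvent, we obtain
  \begin{align*}
    \int_0^\infty e^{-\alpha T}Z_X(T,0)\,dT
    &=\langle1,(\alpha+\mathcal H)^{-1}1\rangle_\mu\\
    &\geq2\mu(v)-\mu\big(\|\nabla v\|^2+(\alpha+q)v^2\big)\\
    &\geq\mu(v)\geq\gamma(v)=\int_0^\infty e^{-\alpha T}Z_Y(T)\,dT .
  \end{align*}

  \textbf{(ii)} By the spectral theorem, $Z_X(\cdot,0)$ and $Z_Y$ are the
  Laplace transforms of probability measures $\nu_X$ and $\nu_Y$ on
  $[0,\infty)$. With $\alpha=1/T$, part (i) becomes
  \[
  \int\frac{T\xi}{1+T\xi}\,d\nu_X(\xi)\leq
  \int\frac{T\xi}{1+T\xi}\,d\nu_Y(\xi).
  \]
  It remains to apply
  \[
  \frac x{1+x}\leq1-e^{-x}\leq1.3\,\frac x{1+x}\qquad(x\geq0).
  \]
  The left inequality is $e^x\geq1+x$. For the right one, the function
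  $(1-e^{-x})(1+1/x)$ tends to $1$ at $0$ and at infinity. Its only
  critical point solves $e^x=1+x+x^2$ and exceeds $1.79$. Its value there
  is $1+x/(1+x+x^2)<1.3$.

  \textbf{(iii)} Here $\rho_s=0$, and $n_s\leq\ell_Y(s)$ by
  \eqref{eq:even}. Integrating \eqref{eq:A} and \eqref{eq:B} from $n_0=0$
  gives \eqref{eq:two} with $\ell_X(T,0)$ in place of $\ell^*$. As in the
  proof of Theorem~\ref{thm:best}, it follows that
  $\ell_X(T,0)\leq\kappa(T)\ell_Y(T)$.
\end{proof}

\begin{remark}
  Part (i) is an equality for $V=\lambda\|x\|^2/2$. Multiplying it by
  $\alpha$ and letting $\alpha\to\infty$ recovers \eqref{eq:gci}. At the
  other end of the time scale, part (iii) shows that the exponential decay
  rate of $\Pc^X(K,T)$ is at most that of $\Pc^Y(K,T)$.
\end{remark}

\section{Link with contraction theory}
\label{sec:contraction}

A drift is contracting with rate $\lambda$ in the identity metric if the
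symmetric part of its Jacobian is at most $-\lambda I$~\cite{ls}. The
systems \eqref{eq:X} are thus exactly the contracting gradient systems
with additive isotropic noise. For two independently forced copies of a
contracting system, \cite[Section~4]{pms} compares the Euclidean distance
between the copies with the norm of an OU process. For stationary gradient
systems, we obtain a comparison in every norm.

\begin{corollary}
  Let $V\in C^2(\R^d)$ satisfy $\nabla^2V\succeq\lambda I$ with
  $\lambda>0$; no symmetry is assumed. Let $X,X'$ be independent
  stationary solutions of \eqref{eq:X}. Let $\hat Y$ be the stationary OU
  process with rate $\lambda$ and noise strength $\sqrt2\sigma$. For every
  norm $\|\cdot\|_*$ on $\R^d$ and all $R,T>0$,
  \[
  \P\Big(\sup_{t\leq T}\|X_t-X'_t\|_*>R\Big)\leq
  1.3\ \P\Big(\sup_{t\leq T}\|\hat Y_t\|_*>R\Big).
  \]
  If $T$ is replaced by an independent exponential time, the factor $1.3$
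  can be replaced by $1$. The mean time at which $\|X-X'\|_*$ first
  exceeds $R$ is at least the corresponding mean for $\|\hat Y\|_*$.
\end{corollary}

\begin{proof}
  The pair $(X,X')$ solves \eqref{eq:X} in $\R^{2d}$ with potential
  $V(x)+V(x')$. In the coordinates $y=(x-x')/\sqrt2$ and
  $z=(x+x')/\sqrt2$, this potential is even in $y$. Apply
  Theorem~\ref{thm:sym} with $K_0=\{\sqrt2\|y\|_*\leq R\}$.
\end{proof}

The first example of Section~\ref{sec:counter} shows that rotation can
speed up exits without changing either the contraction rate or the
invariant law. When the invariant law is strongly log-concave, a bounded
amount of rotation can be accounted for by speeding up the comparison
process. The same argument handles state-dependent metrics. We write the
dynamics in the form used in~\cite{mcf}.

\begin{theorem}[Comparison Theorem for non-gradient systems]
  \label{thm:nongrad}
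  Let $U\in C^2(\R^d)$ have a bounded Hessian, with
  $\nabla^2U\succeq A$ for a positive definite matrix $A$. Let $M(x)$ be a
  smooth matrix field, bounded together with its derivatives, whose
  symmetric part $D(x)$ is uniformly positive definite. Put
  \[
  \omega:=\sup_x\big\|A^{1/2}M(x)^\top D(x)^{-1}M(x)A^{1/2}\big\|_{\mathrm{op}} .
  \]
  Let $X,Y$ be the stationary solutions of
  \begin{align*}
    dX_t&=(-M\nabla U+\dv M)(X_t)\,dt+\sqrt{2D(X_t)}\,dB_t,\\
    dY_t&=-\omega Y_t\,dt+\sqrt{2\omega}\,A^{-1/2}\,dB_t,
  \end{align*}
  where the divergence is taken row by row. Then the conclusions of
  Theorems~\ref{thm:best} and~\ref{thm:mean} hold with $\kappa(\omega T)$
  in place of $\kappa(\lambda T)$.
\end{theorem}

\begin{proof}
  Replace $X_t$ by $A^{1/2}X_{t/\omega}$, and likewise for $Y$. This
  preserves the class of convex sets, and reduces the problem to the case
  where $\nabla^2U\succeq I$, $M^\top D^{-1}M\preceq I$, and $Y$ has
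  generator $L$.

  The generator of $X$ is $h\mapsto e^U\dv(e^{-U}M^\top\nabla h)$. For
  smooth compactly supported $h$, this expression integrates to zero
  against $\mu\propto e^{-U}dx$. The coefficients are locally Lipschitz
  with linear growth, so the martingale problem is well posed, and $\mu$
  is invariant by Echeverr\'ia's theorem~\cite[Theorem~4.9.17]{ek}.

  Apart from continuity of paths, the proofs of Theorems~\ref{thm:best}
  and~\ref{thm:mean} use the dynamics of $X$ only in
  Lemma~\ref{lem:key}. In that lemma, define $\tilde X$ by replacing $U$
  with $U+F$. Its invariant law is again $\pi$, and its drift differs from
  that of $X$ by $-M\nabla F$. The second term of \eqref{eq:girsanov}
  becomes
  \[
  \tfrac T4\,\pi\big(\nabla F\cdot M^\top D^{-1}M\nabla F\big)
  \leq\tfrac T4\,\pi(\|\nabla F\|^2).
  \]
  Hence Lemma~\ref{lem:key} still holds, and both proofs apply unchanged.
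\end{proof}

For the rotating system of Section~\ref{sec:counter}, one has $A=I$,
$M=I-\beta J$ and $\omega=1+\beta^2\|J\|_{\mathrm{op}}^2$.

\section{Conclusion}
\label{sec:conclusion}

For stationary gradient systems with a strongly convex potential, we have
bounded the exit probability from an arbitrary closed convex set by that
of an OU process with the same mean, up to an absolute factor. The bound
requires only the mean, the noise strength and the contraction rate. Under
symmetry, the comparison of mean exit times has no loss, and the same
holds at exponential horizons.

Two questions are left open. We do not know whether the exponent $\kappa$
in Theorem~\ref{thm:best}, or the factor $1.3$ in Theorem~\ref{thm:sym},
can be replaced by $1$ at every fixed horizon. Also, when
$\nabla^2V\succeq A$ for a non-scalar matrix $A$, Theorem~\ref{thm:nongrad}
uses an OU process that has the appropriate covariance but relaxes at the
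fastest rate in all directions. We have not proved a comparison with the
process of drift $-Ax$, which would be sharper for ill-conditioned systems.

\end{document}
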